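# A direct proof of the variational principle for homogeneous polynomials of odd degree on Radon–Nikodym sets

Claude

*Autonomous unpublished manuscript*

Let $C$ be a nonempty, bounded, closed and convex set with the Radon–Nikodym property in a real Banach space, and let $f:C\to\mathbf R$ be upper semicontinuous and bounded above. Stegall's variational principle [8] says that $f$ acquires a strong maximum after the addition of a suitable, arbitrarily small, continuous linear functional. C. Finet and P. Georgiev [3] proved that, for every odd $n$, a generic continuous $n$-homogeneous polynomial has the same effect. This note gives a short proof of their theorem. Besides the definition of dentability, it uses only the separation theorem and Baire's theorem. In particular, Stegall's principle is not assumed: it is the case $n=1$.

The only earlier proof that we know for all odd $n$ is the one in [3], modelled on the treatment of the linear case in Phelps's book [7]. It argues by contradiction. It quotes a criterion for non-dentability that goes back to Bourgain [1], and verifies its hypothesis by estimates on convex hulls of sets from which balls have been removed, ending in three cases. Other treatments of the linear case can be found in [2], [5] and [6].

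We proceed directly. For each perturbation in a given open set, we take a slice whose depth is proportional to the room left around that perturbation. The unions of these slices then form a *decreasing* sequence, and adding two inequalities shows that their closed convex hulls converge. One small slice of the limit gives the required perturbation. The non-dentability criterion, the removed balls and the case distinction are no longer needed.

Throughout, $X$ is a real Banach space and $B^*$ is the closed unit ball of $X^*$.

**Definition 1.** *If $g$ is a real function bounded above on a nonempty set $A\subset X$ and $\alpha>0$, the corresponding slice is the nonempty set*

$$S(g,A,\alpha)=\{x\in A:\ g(x)\ge \sup g(A)-\alpha\}.$$

*When $A=C$ we write $S(g,\alpha)$.*

**Definition 2.** *A nonempty bounded set $A$ is dentable if it has slices $S(y^*,A,\delta)$, with $y^*\in B^*$ and $\delta>0$, of arbitrarily small diameter. A set has the Radon–Nikodym property if all its nonempty bounded subsets are dentable.*

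A sequence $(x_j)$ in $C$ is *maximizing* for $g$ if $g(x_j)\to\sup g(C)$. The function $g$ attains a *strong maximum* on $C$ if it has a maximum point to which every maximizing sequence converges in norm.

We write $P_n(X)$ for the Banach space of continuous $n$-homogeneous polynomials on $X$, with the norm $\|\varphi\|=\sup_{\|x\|\le1}|\varphi(x)|$. If $y^*\in B^*$, then $(y^*)^n:x\mapsto y^*(x)^n$ belongs to $P_n(X)$ and has norm at most $1$.

**Theorem 3** (Finet and Georgiev). *Let $C\subset X$ be a nonempty, bounded, closed and convex set with the Radon–Nikodym property, let $f:C\to\mathbf R$ be upper semicontinuous and bounded above, and let $n$ be an odd positive integer. Then $P_n(X)$ contains a dense $G_\delta$ set $Q_n$ such that $f+\varphi$ attains a strong maximum on $C$ for each $\varphi\in Q_n$.*

Several ingredients of the proof are borrowed. Unions of slices, the perturbation by a multiple of $(y^*)^n$ and the final category argument appear in [3]. Slicing a union of solution sets, and then moving the parameter in the direction of the slicing functional, is the idea of Kenderov's argument for monotone operators [4]. The successive approximation in Lemma 4 is the usual proof that the Hausdorff metric is complete, and it also underlies Bourgain's criterion.

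In the two lemmas, $C$, $f$ and $n$ are as in the theorem.

**Lemma 4.** *Let $A_1\supset A_2\supset\cdots$ be nonempty subsets of $C$ such that*

$$\sup y^*(A_{m+1})\ge \sup y^*(A_m)-2^{-m}\qquad(m\ge1,\ y^*\in B^*).\tag{1}$$

*Then for every $\varepsilon>0$ there are $m\ge1$ and $y^*\in B^*$ with $\operatorname{diam}S(y^*,A_m,2^{-m})<\varepsilon$.*

**Proof.** Put $K_m=\overline{\operatorname{co}}\,A_m$ and $K=\bigcap_m K_m\subset C$. A functional has the same supremum on $K_m$ as on $A_m$. So, by (1) and the separation theorem, $\operatorname{dist}(x,K_{m+1})\le2^{-m}$ for all $x\in K_m$. Starting from any $x_m\in K_m$, we can therefore choose successively $x_{j+1}\in K_{j+1}$ with $\|x_{j+1}-x_j\|\le2\cdot2^{-j}$ for $j\ge m$. This sequence converges to a point of $K$. Thus $K$ is nonempty, and every point of $K_m$ lies within $4\cdot2^{-m}$ of some point of $K$.

Since $K$ is dentable, it has a slice $T=S(y^*,K,\delta)$, with $y^*\in B^*$, of diameter less than $\varepsilon$. Take $m$ so large that $5\cdot2^{-m}\le\delta$ and $\operatorname{diam}T+8\cdot2^{-m}<\varepsilon$. Given $z\in S(y^*,A_m,2^{-m})$, choose $w\in K$ with $\|z-w\|\le4\cdot2^{-m}$. As $K\subset K_m$,

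$$y^*(w)\ge\sup y^*(A_m)-5\cdot2^{-m}\ge\sup y^*(K)-\delta,$$

so $w\in T$. Hence $\operatorname{diam}S(y^*,A_m,2^{-m})\le\operatorname{diam}T+8\cdot2^{-m}<\varepsilon$. ∎

**Lemma 5.** *For every nonempty open set $U\subset P_n(X)$ and every $\varepsilon>0$ there are $\psi\in U$ and $\alpha>0$ with $\operatorname{diam}S(f+\psi,\alpha)<\varepsilon$.*

**Proof.** Since $n$ is odd, the $n$-th root is increasing and uniformly continuous on $\mathbf R$. So there are numbers $t_1\ge t_2\ge\cdots>0$ such that, for real $a$ and $b$,

$$b^n\ge a^n-3t_m\quad\Longrightarrow\quad b\ge a-2^{-m}.\tag{2}$$

For each $\varphi\in U$ fix $r_\varphi>0$ such that the closed ball with centre $\varphi$ and radius $r_\varphi$ lies in $U$. The sets

$$A_m=\bigcup_{\varphi\in U}S(f+\varphi,\ t_m r_\varphi)$$

are nonempty and decrease with $m$. We claim that for all $m\ge1$ and $y^*\in B^*$ there are $\psi\in U$ and $\alpha>0$ with

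$$S(f+\psi,\alpha)\subset A_{m+1}\cap S(y^*,A_m,2^{-m}).\tag{3}$$

Let $a=\sup y^*(A_m)$ and choose $x\in A_m$ with $y^*(x)^n\ge a^n-t_m$. Then $x\in S(f+\varphi,t_mr_\varphi)$ for some $\varphi\in U$. Put

$$\psi=\varphi+r_\varphi\,(y^*)^n\in U,\qquad \alpha=\min\{t_mr_\varphi,\ t_{m+1}r_\psi\}.$$

If $z\in S(f+\psi,\alpha)$, then $z\in A_{m+1}\subset A_m$, and

$$\begin{aligned}(f+\psi)(z)&\ge(f+\psi)(x)-t_mr_\varphi,\\ (f+\varphi)(x)&\ge(f+\varphi)(z)-t_mr_\varphi.\end{aligned}$$

Adding these inequalities and dividing by $r_\varphi$, we get

$$y^*(z)^n\ge y^*(x)^n-2t_m\ge a^n-3t_m.$$

By (2), $y^*(z)\ge a-2^{-m}$, which proves the claim.

The left side of (3) is nonempty, so the claim implies (1). Lemma 4 now provides $m$ and $y^*$ for which the right side of (3) has diameter less than $\varepsilon$. The corresponding $\psi$ and $\alpha$ are as required. ∎

**Proof of Theorem 3.** For $k\ge1$, let $G_k$ be the set of all $\varphi\in P_n(X)$ such that $\operatorname{diam}S(f+\varphi,\alpha)<1/k$ for some $\alpha>0$. By Lemma 5, $G_k$ is dense. It is also open. Indeed, since $C$ is bounded, every $\psi$ close enough to $\varphi$ satisfies $|\psi-\varphi|\le\alpha/3$ on $C$, and then $S(f+\psi,\alpha/3)\subset S(f+\varphi,\alpha)$. By Baire's theorem, $Q_n=\bigcap_kG_k$ is a dense $G_\delta$ set.

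Let $\varphi\in Q_n$. A maximizing sequence for $f+\varphi$ eventually lies in each slice $S(f+\varphi,\alpha)$, so it is Cauchy. Its limit $x_0$ belongs to $C$ and, by upper semicontinuity, is a maximum point. Since $x_0$ lies in all these slices and their diameters tend to $0$ with $\alpha$, every maximizing sequence converges to $x_0$. ∎

The only polynomials added in the proof are multiples of the powers $(y^*)^n$. So Theorem 3 also holds, with the same proof, in every closed subspace of $P_n(X)$ that contains these powers.

The parity of $n$ enters only through (2), and the assumption cannot be dropped. For even $n$, take $X=\mathbf R$, $C=[-1,1]$ and $f(x)=x^n$. Whenever $\|\varphi\|<1$, both $1$ and $-1$ maximize $f+\varphi$. This is the example at the end of [3], with the interval $[0,1]$ printed there corrected to $[-1,1]$.
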